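# Replicability of Complier Effects Across Studies: A Gaussian Characterization and a Sharp Log-Concave Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) analysis describes only the compliers. It has been argued that this makes the local average treatment effect (LATE) easier to replicate than the average treatment effect (ATE), because compliers should be more homogeneous and should overlap better across studies. We determine when this argument is correct. With two or more effect modifiers, it holds for every logistic compliance score if and only if the modifiers are jointly Gaussian, and it holds approximately only if their linear combinations are approximately Gaussian. We then find the exact worst case for log-concave modifiers and compliance scores. If the proportion of compliers is $(1+t)e^{-t}$, restricting to them multiplies a variance by at most $1+t^2(t+3)/\{6(1+t)\}$ in any dimension, and two independent exponential modifiers attain this factor. The same factor sharply bounds the ratio of the worst-case replication errors of the survey weighted LATE and the weighted ATE. With 11% compliers, it equals 4.36.

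## 1 Introduction

Two well-conducted studies of one exposure can disagree simply because they enrolled different people. Sampling weights remove the part of this disagreement that is due to measured covariates. The part due to unmeasured effect modifiers remains, and its size depends on the estimand. For example, a Mendelian randomization study of lipids and cognition estimates the LATE [1], which is the effect among people whose lipid level responds to the genetic variant. Should we expect that effect to carry over to a second cohort better than the ATE?

Zawadzki and Gillen (2024) [2] argue that we should, and use this to motivate their survey weighted LATE (SWLATE). In their account, passing to compliers reduces the variability of every effect modifier, measured or not, and tends to improve the overlap between studies. The argument is informal. Other work gives conditions for transporting complier effects [3–5], or bounds the damage that unmeasured modifiers do to a transported ATE [6]. We know of no work that determines when one estimand is safer than the other.

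Several classical results support the argument. Truncating a scalar log-concave variable to an interval cannot increase its variance [7, 8], and Chen (2013) [9] characterized the scalar laws whose variance decreases as the interval shrinks. In any dimension, restricting a Gaussian law to a convex set, or weighting it by a log-concave function, cannot increase its covariance [10, 11]. A corresponding statement about the overlap of two shifted Gaussian laws follows from Gopi et al. (2022) [12, Theorem 4.1]. For general log-concave laws, standard tail estimates [13] show that conditioning on an event of probability $\rho$ inflates variances by at most a constant times $\log^2(e/\rho)$.

In this work, we prove a converse to the Gaussian results and replace the last estimate by the exact answer. In dimension at least two, no non-Gaussian law has the variance reduction property, even for logistic compliance scores alone. This requires only finite second moments. For log-concave laws and scores, we find the largest possible inflation at every value of $\rho$. To our knowledge, both results are new as statements in probability.

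We first reduce the comparison of the LATE and the ATE to a variance ratio. Next, we give the Gaussian characterization with a dimension-free stability estimate, followed by the sharp bound and a numerical example. The main proofs are in the Appendix.

## 2 Notation and Set-Up

Let $Z$ be a binary IV, $D(z)$ the binary potential treatments, $Y(1)$ and $Y(0)$ the potential outcomes, and $X$ the measured covariates. The compliers are $C=\{D(1)>D(0)\}$. We assume that positivity, independence, exclusion, relevance and monotonicity hold given $X$ in a target study A and a second study B. Let $w(X)$ be the sampling weight that gives study B the covariate distribution of study A. The estimand of [2] is

$$
\beta^B_{SWLATE}=\frac{E_B[w(X)\{\mu_1(X)-\mu_0(X)\}]}{E_B[w(X)\{m_1(X)-m_0(X)\}]},
$$

where $\mu_z(X)=E_B[Y\mid X,Z=z]$ and $m_z(X)=E_B[D\mid X,Z=z]$. We write $\beta^B_{WATE}$ for the ATE of study B under the same weights.

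Let $U\in\mathbb R^d$ collect the traits, measured or not, that drive compliance and effect modification. Let $P$ be the law of $U$ in study B **after weighting**, and define $P_\alpha(du)\propto e^{\alpha^\top u}P(du)$. We assume the following.

**Assumption 1 (Common Mechanism):** There are functions $\delta$ and $\tau$ such that, in both studies, $\Pr(C\mid X,U)=\delta(U)$ and
$$E[Y(1)-Y(0)\mid X,U,C]=E[Y(1)-Y(0)\mid X,U]=\tau(U).$$

**Assumption 2 (Logistic Residual Selection):** The law of $U$ in study A is $P_\alpha$ for some $\alpha\ne0$. The covariance $\Sigma(P)$ is nonsingular, and the moment generating function of $P$ is finite near the segment $[0,\alpha]$.

Assumption 1 favors the LATE, since it makes the instrument act identically in both studies. Assumption 2 says that the log odds of study membership, after weighting, are linear in $U$.

The IV strength is $\rho=E_P[\delta(U)]>0$, and the complier law is $P^\delta(du)=\delta(u)P(du)/\rho$. The IV assumptions give $\mu_1-\mu_0=E_B[\delta\tau\mid X]$ and $m_1-m_0=E_B[\delta\mid X]$. Hence

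$$
\beta^A_{ATE}-\beta^B_{WATE}=E_{P_\alpha}[\tau]-E_P[\tau],\qquad
\beta^A_{LATE}-\beta^B_{SWLATE}=E_{P_\alpha^\delta}[\tau]-E_{P^\delta}[\tau].\tag{1}
$$

We call the compliance score *logistic* if $\delta(u)=\operatorname{expit}(\gamma_0+\gamma^\top u)$. Logistic scores are log-concave. By Prékopa's theorem that marginals of log-concave functions are log-concave [14], so are the scores of threshold models $D(z)=1\{\gamma^\top U+\text{noise}\le c_z\}$ with independent log-concave noise.

**Definition 2.1 (Three Comparisons of Compliers with the Population).**

1. *Homogeneity.* The inflation factor is
$$\kappa(P,\delta)=\max_{b\ne0}\frac{b^\top\Sigma(P^\delta)b}{b^\top\Sigma(P)b}.$$
2. *Overlap.* Let $J=\mathrm{KL}(P_\alpha\|P)+\mathrm{KL}(P\|P_\alpha)$, and let $J_C$ be the same divergence between $P_\alpha^\delta$ and $P^\delta$.
3. *Replication error.* Let $\bar\Sigma=\int_0^1\Sigma(P_{r\alpha})\,dr$. Let $G$ and $G_C$ be the largest values of the first and second differences in Eq. 1 over the standardized effects $\tau(u)=b_0+b^\top u$ with $b^\top\bar\Sigma b\le1$.

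The argument of [2] thus corresponds to $\kappa\le1$, $J_C\le J$ and $G_C\le G$. The first comparison governs the other two.

**Lemma 2.1.** *Under Assumptions 1 and 2,*
$$
\frac{J_C}{J}\le\frac{G_C}{G}\le\max_{0\le r\le1}\kappa(P_{r\alpha},\delta).
$$
*All three quantities tend to $\kappa(P,\delta)$ as $\alpha\to0$ along a direction attaining $\kappa(P,\delta)$.*

*Proof.* Put $\bar\Sigma_C=\int_0^1\Sigma(P^\delta_{r\alpha})\,dr$. Differentiating in $r$ shows that the mean of $U$ differs between studies by $\bar\Sigma\alpha$ overall and by $\bar\Sigma_C\alpha$ among compliers. Therefore
$$J=G^2=\alpha^\top\bar\Sigma\alpha,\qquad J_C=\alpha^\top\bar\Sigma_C\alpha,\qquad G_C=\max_{b^\top\bar\Sigma b\le1}b^\top\bar\Sigma_C\alpha .$$
Taking $b=\alpha/G$ gives the first inequality. The second follows from Cauchy–Schwarz and $\bar\Sigma_C\preceq\max_r\kappa(P_{r\alpha},\delta)\,\bar\Sigma$. The two outer quantities have the stated limit by continuity of the covariances. ∎

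## 3 Characterization of Populations with More Replicable Compliers

**Theorem 3.1 (Gaussian Characterization).** *Let $d\ge2$, and let $P$ have a finite nonsingular covariance. The following are equivalent:*

1. *$P$ is Gaussian.*
2. *$\kappa(P,\delta)\le1$ for every log-concave compliance score.*
3. *$\kappa(P,\delta)\le1$ for every logistic compliance score.*

*If the moment generating function of $P$ is finite near zero, they are also equivalent to each of:*

4. *$G_C\le G$ for every logistic score and every $\alpha$ satisfying Assumption 2.*
5. *$J_C\le J$ for every logistic score and every $\alpha$ satisfying Assumption 2.*

The implication from 1 to 2 is the variance case of Brascamp and Lieb (1976) [10, Theorem 5.1]. The new implication is from 3 to 1. It needs $d\ge2$, since a symmetric two-point law on the line has $\kappa\le1$ for every score.

The idea is that the noncompliers of one logistic instrument are the compliers of another. The covariance between two groups has rank one. If neither group is more variable than the population in any direction, both must therefore match the population variance along a whole hyperplane of directions. A maximum principle then forces the regression of $U$ on each linear index to be linear and homoskedastic. The last step, from such regressions to normality, is classical [15].

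The conclusion persists when the variance comparison holds only approximately.

**Theorem 3.2 (Stability of the Characterization).** *Let $P$ be as in Theorem 3.1. Suppose that $\kappa(P,\delta)\le1+\epsilon$ for every logistic score, where $0<\epsilon\le1$. Then every linear combination $T$ of $U$, standardized to mean zero and variance one, satisfies*
$$
\sup_t\big|E(T-t)_+^2-E(N-t)_+^2\big|\le K\sqrt\epsilon\,\log^2(e/\epsilon),
$$
*where $N$ is standard normal and $K$ is an absolute constant.*

Taking second differences in $t$ bounds the Kolmogorov distance between $T$ and $N$ by a constant times the cube root of the right side.

The instruments that break the comparison need not be unusual. Let $U=\sigma N_d$, where $N_d$ is standard Gaussian and $\sigma>0$ is an independent, non-constant, square-integrable scale. Then *every* non-constant logistic score with $\rho<1/2$ has $\kappa>1$. Indeed, such a score has $\gamma_0<0$, so $\operatorname{expit}(\gamma_0+x)+\operatorname{expit}(\gamma_0-x)$ increases strictly in $x>0$. Thus $\Pr(C\mid\sigma)$ increases strictly in $\sigma$, and the complier variance in a unit direction orthogonal to $\gamma$ is $E[\sigma^2\mid C]>E[\sigma^2]$.

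## 4 Sharp Bounds on the Loss of Replicability

We now ask how much worse the compliers can be. The law of total variance gives $\kappa\le1/\rho$ for any population. Under log-concavity, the worst case can be computed exactly. For $0<\rho\le1$, define

$$
\Psi(\rho)=1+\frac{t^2(t+3)}{6(1+t)},\qquad\text{where } t\ge0 \text{ solves } (1+t)e^{-t}=\rho .
$$

This function is decreasing, and $\Psi(\rho)\sim\frac16\log^2(1/\rho)$ as $\rho\to0$.

**Theorem 4.1 (Exact Worst Case at Each IV Strength).** *Let $P$ have a log-concave density on $\mathbb R^d$, and let $\delta:\mathbb R^d\to[0,1]$ be log-concave with $E_P[\delta]=\rho>0$. Then*
$$
\Sigma(P^\delta)\preceq\Psi(\rho)\,\Sigma(P).
$$
*For every $\rho$ and every $d\ge2$, some such pair has $\kappa(P,\delta)=\Psi(\rho)$. The constant cannot be lowered even for logistic scores.*

In particular, $\Psi(\rho)$ is the best constant for conditioning a log-concave vector on a convex set of probability $\rho$.

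To attain it, let $U$ have independent standard exponential coordinates. Put $T=U_1+U_2$ and $C=\{T>t\}$, so that $\Pr(C)=(1+t)e^{-t}$. Given $T$, the contrast $U_1-U_2$ is uniform on $[-T,T]$. Hence

$$
\frac{\operatorname{Var}(U_1-U_2\mid C)}{\operatorname{Var}(U_1-U_2)}=\frac{E[T^2\mid T>t]}{6}=\frac{t^3+3t^2+6t+6}{6(1+t)}=\Psi(\rho).\tag{2}
$$

For $\rho<1$, the indicator of $C$ is an almost everywhere limit of logistic scores of strength $\rho$. This proves the sharpness claims.

For the upper bound, we show that an extremal one-dimensional log-density has exactly one knot, and then that it is symmetric. Counting knots through perturbations follows ideas in [16, 17]. Asymmetric Laplace laws, which appear at the intermediate stage, arise in other extremal problems for log-concave laws as well [18].

Exponential tilts preserve log-concavity, so Lemma 2.1 gives the consequence for replication.

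**Corollary 4.2 (Replication Error of the SWLATE).** *Suppose Assumptions 1 and 2 hold with $P$ and $\delta$ log-concave. Let $\rho_*=\min_{0\le r\le1}E_{P_{r\alpha}}[\delta]$ be the lowest IV strength along the path between the studies. Then*
$$
G_C\le\Psi(\rho_*)\,G\qquad\text{and}\qquad J_C\le\Psi(\rho_*)\,J .
$$
*Both bounds are attained in the limit $\alpha\to0$ along $(1,-1,0,\dots,0)$ in the example of Eq. 2.*

## 5 Numerical Example

Table 1 evaluates the bound. The strengths 0.8, 0.5 and 0.2 are those of the SWLATE simulations in [2], while 0.13 and 0.11 are those reported in its triglyceride analysis.

**Table 1: Bounds on the Inflation Factor by IV Strength**

| IV strength $\rho$ | 0.8 | 0.5 | 0.2 | 0.13 | 0.11 | 0.01 |
|---|---|---|---|---|---|---|
| Gaussian $P$, log-concave $\delta$ | 1 | 1 | 1 | 1 | 1 | 1 |
| Log-concave $P$ and $\delta$: $\Psi(\rho)$ | 1.24 | 1.82 | 3.24 | 4.03 | 4.36 | 10.27 |
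| Unrestricted: $1/\rho$ | 1.25 | 2 | 5 | 7.69 | 9.09 | 100 |

The bound can be nearly attained by studies that differ appreciably. Let $U_1$ and $U_2$ be unmeasured exponential traits, independent of each other and of $X$. Give them rates $(1-\theta,1+\theta)$ in study A and $(1+\theta,1-\theta)$ in study B. Take $\tau(U)=U_1-U_2$ and $C=\{U_1+U_2>t\}$. Both studies have IV strength
$$\rho(\theta)=e^{-t}\{\cosh(\theta t)+\sinh(\theta t)/\theta\}.$$
Differentiating the normalizing constants in $\theta$ gives
$$\beta^A_{ATE}=\frac{2\theta}{1-\theta^2},\qquad \beta^A_{LATE}=\beta^A_{ATE}+\frac{\rho'(\theta)}{\rho(\theta)},$$
and the weighted estimands of study B are their negatives.

At $\theta=0.1$ and $t=3.8$, the common strength is 0.111. The weighted ATE misses its target by 0.404, whereas the SWLATE misses by 1.747. The ratio is 4.32, against a bound of $\Psi(\rho_*)=4.41$. This occurs with exact weights, balanced measured covariates and equal compliance rates.

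## 6 Discussion

Narrowing the estimand to compliers does not by itself make a finding easier to replicate. A guarantee across all logistic instruments is equivalent to joint normality of the effect modifiers, including the unmeasured ones. Under the weaker assumption of log-concavity, the cost of targeting the LATE is at most $\Psi$, regardless of how many modifiers there are. A sensitivity analysis that bounds $G$ for the ATE can therefore be converted into one for the SWLATE through Corollary 4.2. For measured covariates, the inflation factor can also be examined directly, because their complier moments are identified [19].

These are worst-case statements about estimands, and a particular instrument may still help in a non-Gaussian population. The replication errors refer to linear effect modification and logistic residual selection, although the covariance results require neither. We do not claim that the rate in Theorem 3.2 is optimal. Future work could determine that rate, find the analogue of $\Psi$ for heavier tails, or allow the compliance score to differ across studies.

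## 7 Appendix

### 7.1 Proof of Theorem 3.1

Statement 1 implies 2 by [10], and 2 implies 3. Tilts of a Gaussian law are Gaussian, so Lemma 2.1 shows that 1 implies 4, that 4 implies 5, and that 5 implies 3. It remains to prove that 3 implies 1. We keep track of an error $\epsilon$ for use in Section 7.2.

By an affine change of variables, assume $E[U]=0$ and $\Sigma(P)=I$. Let $S$ and $T$ be the coordinates of $U$ along any two orthonormal vectors, and define

$$
g(t)=E[S(T-t)_+],\qquad M(t)=E[(S^2-1)1\{T>t\}],\qquad p(t)=\Pr(T>t).
$$

Breaking ties by independent randomization, construct a uniform variable $V$ on $(0,1)$ such that $T$ is a nonincreasing function of $V$. Put $H_p=\{V\le p\}$ and $a(p)=E[S\mid H_p]$. Then $\{T>t\}=H_{p(t)}$ almost surely.

**Lemma 7.1.** *Suppose $\kappa(P,\delta)\le1+\epsilon$ for all logistic scores, where $0\le\epsilon\le1$. Then $\sup_t|g(t)|\le\sqrt{2\epsilon}$. Moreover, whenever $0<p=p(t)\le1/2$,*
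$$
|M(t)|\le\min(\epsilon,p)+p\,a(p)^2.\tag{3}
$$

*Proof.* Fix $0<p<1$, and write $H=H_p$ and $q=1-p$. We have $\Pr(H\mid U)=1\{T>t\}+c\,1\{T=t\}$ for some $t$ and some $c\in[0,1]$. This function and its complement are pointwise limits of logistic scores. By dominated convergence, the covariance of $(S,T)$ is at most $(1+\epsilon)I$ given either $H$ or $H^c$.

Let $m=E[(S,T)^\top1_H]$ and $\Delta=p\{(1+\epsilon)I-\operatorname{Cov}((S,T)\mid H)\}$. The between-group covariance is $mm^\top/(pq)$, so the law of total covariance gives
$$
0\preceq\Delta\preceq\epsilon I+\frac{mm^\top}{pq}.\tag{4}
$$

Since $E[S]=E[ST]=0$, we also have $g(t)=E[S(t-T)_+]$. Thus $g$ is continuous and vanishes at $\pm\infty$. If $g\not\equiv0$, let $t$ maximize $|g|$. Zero lies between the one-sided derivatives of $g$ there, which are $-E[S1\{T>t\}]$ and $-E[S1\{T\ge t\}]$. We can therefore choose $H=H_p$ between $\{T>t\}$ and $\{T\ge t\}$ with $E[S1_H]=0$.

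For this choice $g(t)=E[ST1_H]$. This is nonzero, so $0<p<1$, and $\Delta_{ST}=-g(t)$. Eq. 4 gives $\Delta_{SS}\le\epsilon$, and clearly $\Delta_{TT}\le2$. Since $\Delta\succeq0$, we obtain $g(t)^2\le2\epsilon$.

For Eq. 3, take $H=\{T>t\}$ and write $a=a(p)$. Then $\Delta_{SS}=p\epsilon-M(t)+pa^2$, and Eq. 4 yields
$$
-q\epsilon-p^2a^2/q\le M(t)\le p\epsilon+pa^2 .
$$
Combining this with $p\le q$ and the trivial bound $M(t)\ge-p$ proves Eq. 3. ∎

Now let $\epsilon=0$. The lemma gives $g\equiv0$, so $E[S1\{T>t\}]=0$ for every $t$. Eq. 3, applied to $(S,T)$ and to $(S,-T)$, then gives $M=0$ almost everywhere, and hence everywhere by right-continuity. Therefore
$$
E[S\mid T]=0,\qquad E[S^2\mid T]=1 .
$$
The same holds for each rotated pair
$$T_\theta=T\cos\theta+S\sin\theta,\qquad S_\theta=S\cos\theta-T\sin\theta.$$
It follows that $\partial_\theta E[e^{irT_\theta}]=irE[S_\theta e^{irT_\theta}]=0$ for all $\theta$. Differentiating again at $\theta=0$, with $\phi(r)=E[e^{irT}]$, gives
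$$
0=E[(-r^2S^2-irT)e^{irT}]=-r^2\phi(r)-r\phi'(r).
$$
Hence $\phi(r)=e^{-r^2/2}$. The direction of $T$ was arbitrary, so $P$ is Gaussian. ∎

### 7.2 Proof of Theorem 3.2

We retain the preceding notation, and write $\lesssim$ for an inequality up to an absolute constant.

**Lemma 7.2.** *For every orthonormal pair of directions, $\int|M(t)|\,dt\lesssim\sqrt\epsilon\log^2(e/\epsilon)$.*

*Proof.* By reflection, it suffices to integrate Eq. 3 over $\{t:0<p(t)\le1/2\}$. This set lies in $[-1,\infty)$ by Cantelli's inequality, and $p(t)\le t^{-2}$ for $t>0$. The term $\min(\epsilon,p)$ therefore contributes at most $3\sqrt\epsilon$.

For the other term, put $\sigma(v)=E[S\mid V=v]$. Then $a'(v)=\{\sigma(v)-a(v)\}/v$ almost everywhere, and differentiation in $p$ verifies the identity in
$$
\int_0^p(\sigma-a)^2\,dv=\int_0^p\sigma^2\,dv-p\,a(p)^2\le p\operatorname{Var}(S\mid H_p)\le2p .
$$
By Cauchy–Schwarz, $a$ has total variation at most $\sqrt2$ on each interval $[p/2,p]$. Also $a(1)=0$.

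For $j\ge1$, let $I_j=\{t:2^{-j-1}<p(t)\le2^{-j}\}$. On this interval, $a(p(t))$ has absolute value at most $\sqrt2(j+1)$ and total variation at most $\sqrt2$. Given $H_{2^{1-j}}$, the variable $T$ has variance at most 2 and exceeds each $t\in I_j$ with probability in $(1/4,1/2]$. Chebyshev's inequality thus bounds the length of $I_j$ by $4\sqrt2$, so
$$\int_{I_j}pa^2\,dt\lesssim j^22^{-j}.$$
On the other hand, $g'(t)=-p(t)a(p(t))$ almost everywhere. Integration by parts and Lemma 7.1 give
$$
\int_{I_j}pa^2\,dt=-\int_{I_j}a(p(t))\,g'(t)\,dt\lesssim j\sqrt\epsilon .
$$
Use the second bound for $j\le\log_2(1/\sqrt\epsilon)$ and the first for larger $j$, and sum. ∎

We finish with Stein's method, using the generator solution [20] and infinitesimal rotations [21]. Fix $t$, let $\psi(x)=(x-t)_+^2$, and set
$$
\varphi(x)=-\int_0^1E\big[\psi'(rx+\sqrt{1-r^2}\,N)\big]\,dr .
$$
This solves $\varphi'(x)-x\varphi(x)=\psi(x)-E\psi(N)$. With $\Phi$ the standard normal distribution function,
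$$\varphi'(x)=-\int_0^12r\,\Phi\!\left(\frac{rx-t}{\sqrt{1-r^2}}\right)dr,$$
so $|\varphi'|\le1$ and $|\varphi''|\le\sqrt{\pi/8}<1$. Let $M_\theta$ be the function $M$ for the pair $(S_\theta,T_\theta)$. Then

$$
\begin{aligned}
\partial_\theta E[S_\theta\varphi(T_\theta)]&=E[S_\theta^2\varphi'(T_\theta)-T_\theta\varphi(T_\theta)]\\
&=E\psi(T_\theta)-E\psi(N)+\int\varphi''(x)M_\theta(x)\,dx .
\end{aligned}
$$

The last integral equals $E[(S_\theta^2-1)\varphi'(T_\theta)]$, as is seen by clipping $T_\theta$ to $[-n,n]$, applying Fubini's theorem and letting $n\to\infty$.

The left side is the derivative of a periodic function, so it vanishes at some $\theta\in[0,2\pi]$. At that angle, $|E\psi(T_\theta)-E\psi(N)|\le\int|M_\theta|$. At every angle, Lemma 7.1 gives
$$|\partial_\theta E\psi(T_\theta)|=2\,|E[S_\theta(T_\theta-t)_+]|\le2\sqrt{2\epsilon}.$$
Integrating back to $\theta=0$ and applying Lemma 7.2 completes the proof. ∎

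### 7.3 Proof of Theorem 4.1

Notation in this subsection is local. The case $\rho=1$ is trivial, so fix $0<\rho<1$. For a nonnegative function $h$ on $\mathbb R$, its mean and its variance $\operatorname{Var}(h)$ refer to the density $h/\int h$.

Project the measures $P$ and $\delta P$ onto a line. By Prékopa's theorem, it suffices to show that
$$
\Psi^*:=\sup\left\{\frac{\operatorname{Var}(h)}{\operatorname{Var}(f)}:\ f,h\text{ log-concave},\ h\le f,\ \int f=1,\ \int h=\rho\right\}
$$
equals $\Psi(\rho)$.

The supremum is attained. We may standardize $f$ to mean zero and variance one. Such densities have uniformly exponential tails [13], and log-concavity is preserved under weak limits [14]. A subsequence of a maximizing sequence therefore converges, together with its first two moments, to an admissible pair.

Let $(f,h)$ be a maximizer and put $W=\rho\Psi^*$. Eq. 2 gives $\Psi^*>1$. The law of total variance for $f=h+(f-h)$ gives $W<1$. We determine the form of $h$, then the form of $f$, and finally the remaining parameters.

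**Lemma 7.3.** *We may take $h=\min(f,e^\ell)$, where $\ell$ is affine and $I=\{f>e^\ell\}$ is a bounded interval.*

*Proof.* For each slope $z$, exactly one affine function $\ell$ with that slope gives $h_z=\min(f,e^\ell)$ mass $\rho$. The function $h_z$ is log-concave, and its mean is continuous in $z$. As $z\to\pm\infty$, it converges to the restriction of $f$ to a half-line of mass $\rho$. These two restrictions uniquely maximize and minimize the mean among functions of mass $\rho$ between 0 and $f$. Thus either $h$ is one of them, or some $h_z$ has the same mean as $h$.

In the latter case, $h_z-h$ is orthogonal to affine functions and is negative exactly on the interval $\{h>e^\ell\}$. If this interval has finite endpoints $x_1,x_2$, integrating against $(x-x_1)(x-x_2)$ gives $\operatorname{Var}(h_z)\ge\operatorname{Var}(h)$. If it is empty or unbounded, orthogonality forces $h_z=h$. So we may replace $h$ by $h_z$. This is the classical two-crossing argument [22].

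It remains to exclude the case in which, after reflection, $h=f$ to the left of some $x_1$, while on $(x_1,\infty)$ either $h=0$ or $h=e^\ell<f$. Let $i_f(v)$ and $i_h(v)$ be the values of the densities $f$ and $h/\rho$ at their own $v$-quantiles. The function $i_f$ is nonnegative and concave, since its derivative is $(\log f)'$ evaluated at the quantile.

When the $v$-quantile of $h/\rho$ is below $x_1$, concavity gives
$$i_h(v)=i_f(\rho v)/\rho\ge i_f(v).$$
When it is above $x_1$, we have $i_h(v)=\lambda(1-v)$ with $\lambda=-\ell'>0$. In this case $\log f-\ell$ is concave and positive on a right half-line, so it is nondecreasing. Hence $f(x)\le\lambda\int_x^\infty f$, and again $i_h(v)\ge i_f(v)$.

The quantile function of $h/\rho$ therefore has increments no larger than those of the quantile function of $f$. This gives $\operatorname{Var}(h)\le\operatorname{Var}(f)$, contradicting $\Psi^*>1$. ∎

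After an affine change of variable, $I=(-1,1)$ up to endpoints and $\ell(x)=\text{const}-sx$ with $s\ge0$. Let $E_I$ denote expectation for a variable $\xi$ with density proportional to $e^{-sx}$ on $I$. Let $c$ and $c_f$ be the means of $h$ and $f$, and put $R=E_I(\xi-c)^2$. Define three quadratics:
$$
Q(x)=(x-c)^2-R,\qquad Q_{\rm in}(x)=\rho R-W(x-c_f)^2,\qquad Q_{\rm out}=Q+Q_{\rm in}.
$$

We use three kinds of perturbation, indexed by small $\epsilon\ge0$:

- changing the slope of $\ell$ by $\pm\epsilon$;
- replacing $f$ by a log-concave function $fe^{\epsilon\phi}$, where $\phi$ has at most linear growth;
- extending a terminal log-affine piece of $f$ by length $\epsilon$.

In each case, $h$ is redefined as $\min(f,e^\ell)$. Let $\dot f$ and $\dot h$ be the right derivatives at $\epsilon=0$, regarded as signed measures acting on quadratics. We claim that
$$
\int Q\,\dot h+\int Q_{\rm in}\,\dot f\le0.\tag{5}
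$$

To see this, note that $f=e^\ell$ at no more than two points. By dominated convergence, raising the intercept of $\ell$ by $\zeta$ adds $\zeta e^\ell1_I$ to $h$, with an error $o(\epsilon+|\zeta|)$ in its moments. We can thus restore the constraint $\int h=\rho\int f$ with $\zeta$ equal to a constant times $\epsilon$, up to $o(\epsilon)$. This adjustment does not change the left side of Eq. 5, because $E_IQ=0$.

After the adjustment, maximality implies that $\rho\{\operatorname{Var}(h)-\Psi^*\operatorname{Var}(f)\}$ has a nonpositive derivative. That derivative is
$$
\int\{(x-c)^2-\operatorname{Var}(h)\}\,\dot h-W\int\{(x-c_f)^2-\operatorname{Var}(f)\}\,\dot f .
$$
It equals the left side of Eq. 5, because $\int\dot h=\rho\int\dot f$ and $\rho\operatorname{Var}(h)=W\operatorname{Var}(f)$. This proves the claim.

Applying Eq. 5 to both changes of slope gives
$$
E_I[Q(\xi)]=E_I[\xi Q(\xi)]=0.\tag{6}
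$$
Hence $Q$ has two roots in $I$, so $c\in I$ and $Q(\pm1)>0$.

**Lemma 7.4.** *The density $f$ is positive on $\mathbb R$, and $\log f$ is piecewise affine with a single knot $x_0\in I$.*

*Proof.* Let $\omega=Q_{\rm in}$ on $I$ and $\omega=Q_{\rm out}$ off $I$. The quadratic $Q_{\rm in}$ is strictly concave. The quadratic $Q_{\rm out}$ is strictly convex because $W<1$, and it is negative at the point $c\in I$:
$$
Q_{\rm out}(c)=-(1-\rho)R-W(c-c_f)^2<0 .
$$
Consequently, apart from finitely many points, $\{\omega<0\}$ is the union of two possibly empty intervals, one touching $-1$ and the other touching $1$.

For the perturbation $fe^{\epsilon\phi}$, Eq. 5 reads $\int\phi\,\omega f\le0$. Taking $\phi(x)=\pm1$, $\pm x$ and $-(x-y)_+$ gives
$$
\int\omega f=\int x\,\omega f=0,\qquad \Omega(y):=\int(x-y)_+\,\omega(x)f(x)\,dx\ge0 .
$$

Let $\nu$ be the measure $-(\log f)''$ restricted to any compact interval in the interior of the support. The choice $\phi(x)=\int(x-y)_+\,\nu(dy)$ preserves log-concavity for $\epsilon\le1$, and gives $\int\Omega\,d\nu\le0$. Thus the curvature of $\log f$ is concentrated on the zeros of $\Omega$.

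Call a point a *node* if it is an end of the support, possibly infinite, or an interior zero of $\Omega$. Since $\Omega$ is nonnegative and continuously differentiable, every node $y$ satisfies $\int_y^\infty\omega f=\int_y^\infty x\,\omega f=0$. For nodes $y_1<y_2$ and any $y$ between them,
$$
\Omega(y)=\int_{y_1}^y(y-x)\,\omega f\,dx=\int_y^{y_2}(x-y)\,\omega f\,dx .
$$
As $\omega$ has finitely many zeros and sign changes, $\Omega\ge0$ forces $\omega>0$ near both ends of $(y_1,y_2)$. Since $\int_{y_1}^{y_2}\omega f=0$, the function $\omega$ is also negative somewhere in between. Each gap between nodes therefore contains one of the two negative intervals entirely.

It follows that there is at most one interior node. If it exists, it separates the two negative intervals and so lies in $I$. Thus $\log f$ is piecewise affine on its support with at most one knot.

Suppose the support has a finite right end $y\ge1$. Extending the last piece of $f$ and applying Eq. 5 gives
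$$
Q(y)\,h(y-)+Q_{\rm in}(y)\,f(y-)\le0,
$$
where $h(y-)$ and $f(y-)$ are positive. However, $\omega>0$ just to the left of $y$. If $y=1$, then $Q_{\rm in}(1)\ge0$ and $Q(1)>0$, a contradiction. If $y>1$, the left side equals $Q_{\rm out}(y)f(y-)$. This is positive by convexity, since $Q_{\rm out}$ is negative at $c$ and positive just to the left of $y$.

The left end is treated in the same way, so the support is $\mathbb R$. Integrability then requires a knot. ∎

By Lemma 7.4, $f$ is the density of
$$
\xi=x_0-a_1U_1+a_2U_2,
$$
where $a_1,a_2>0$ and $U_1,U_2$ are independent standard exponentials. Set
$$
t_1=\frac{1+x_0}{a_1},\qquad t_2=\frac{1-x_0}{a_2},\qquad L=\frac{U_1}{t_1}+\frac{U_2}{t_2},\qquad H=\{L>1\}.
$$

We check that $h$ is the subdensity of $\xi$ on $H$. Each set $\{\xi=x\}$ in the positive quadrant is a ray with direction $(a_2,a_1)$. The integral of $e^{-u_1-u_2}$ along any ray with this direction is a fixed multiple of its value at the starting point. For $|x|>1$, the whole ray lies in $H$. For $|x|\le1$, it enters $H$ at
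$$
(u_1,u_2)=\big(t_1(1-x)/2,\ t_2(1+x)/2\big).\tag{7}
$$
The subdensity is therefore continuous, equal to $f$ off $I$, and log-affine on $I$. These properties identify it as $h$. The same calculation shows that the law of $\xi$ given $L=1$ is the one defining $E_I$.

**Lemma 7.5.** *We have $a_1=a_2$ and $t_1=t_2$.*

*Proof.* Let $\mu$ and $v$ be the mean and variance of $\xi$ under $E_I$, and put $k=c-\mu$. Eq. 6 gives $k=E_I(\xi-\mu)^3/(2v)$. For $s>0$, direct calculation gives
$$
\mu=\frac1s-\coth s\in(-\tanh s,0),\qquad E_I(\xi-\mu)^3=\frac2{s^3}-\frac{2\cosh s}{\sinh^3s}>0 .
$$
Here we used $\tanh s<s<\sinh s\cosh s$ and Lazarević's inequality $\cosh s<(\sinh s/s)^3$. For $s=0$, both $\mu$ and $k$ vanish. In all cases, $k\ge0$ and $-\tanh s\le\mu\le0$.

We first compare $a_1$ and $a_2$. The function $h$ is proportional to $e^{-sx}$ on $I$ and has exponential tails with scales $a_1$ and $a_2$. Since its mean is $c$,
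$$
a_2e^{-s}(1-c+a_2)-a_1e^{s}(1+c+a_1)=k\int_{-1}^1e^{-sx}dx\ge0 .
$$
Also $c\ge\mu\ge-\tanh s$, so $0<e^{-s}(1-c)\le e^s(1+c)$. The left side of the last display would thus be negative if $a_2<a_1$. Hence
$$
a_2\ge a_1.\tag{8}
$$

Next, every nonzero linear combination of $U_1$ and $U_2$, together with the same event $H$, gives an admissible pair in the definition of $\Psi^*$. The unconditional covariance of $(U_1,U_2)$ is the identity. By maximality, $(-a_1,a_2)$ is an eigenvector of $\operatorname{Cov}((U_1,U_2)\mid H)$ with eigenvalue $\Psi^*$.

Let $\lambda>0$ be the density of $L$ at 1. For affine $\phi$, integration by parts in $u_i$ gives
$$
E[(U_i-1)\phi\,1_H]=E[U_i\,\partial_i\phi\,1_H]+\lambda E[\phi\,U_i/t_i\mid L=1].
$$
Using this with $\phi=1$ and $\phi=\xi-c$, and substituting Eq. 7, we obtain

$$
\begin{aligned}
\rho\operatorname{Cov}(U_1,\xi\mid H)&=-\rho a_1-\tfrac\lambda2E_I[(1-\xi)(a_1+c-\xi)],\\
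\rho\operatorname{Cov}(U_2,\xi\mid H)&=\rho a_2+\tfrac\lambda2E_I[(1+\xi)(a_2+\xi-c)].
\end{aligned}
$$

The left sides equal $-\rho\Psi^*a_1$ and $\rho\Psi^*a_2$. Dividing by $-a_1$ and $a_2$, respectively, and equating the results gives
$$
\frac v{a_1}+(1-\mu)\Big(1+\frac k{a_1}\Big)=\frac v{a_2}+(1+\mu)\Big(1-\frac k{a_2}\Big).\tag{9}
$$

By Eq. 8, $v/a_1\ge v/a_2$. Since $k\ge0$ and $-1<\mu\le0$,
$$
(1-\mu)(1+k/a_1)\ge1-\mu\ge1+\mu\ge(1+\mu)(1-k/a_2).
$$
Eq. 9 forces equality throughout, so $a_1=a_2$ and $\mu=0$. Thus $s=0$ and $f(-1)=f(1)$. These two values are $e^{-t_1}/(a_1+a_2)$ and $e^{-t_2}/(a_1+a_2)$, so $t_1=t_2$. ∎

By Lemma 7.5, $\xi$ is an affine function of $U_1-U_2$, and $H=\{U_1+U_2>t\}$ with $(1+t)e^{-t}=\rho$. Eq. 2 now gives $\Psi^*=\Psi(\rho)$, which proves the theorem. ∎

## References

[1] G. W. Imbens and J. D. Angrist. Identification and estimation of local average treatment effects. *Econometrica* 62, 1994.

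[2] R. S. Zawadzki and D. L. Gillen. Non-parametric replication of instrumental variable estimates across studies. arXiv:2409.13140, 2024.

[3] J. D. Angrist and I. Fernández-Val. ExtrapoLATE-ing: external validity and overidentification in the LATE framework. In *Advances in Economics and Econometrics*. Cambridge University Press, 2013.

[4] K. E. Rudolph and M. J. van der Laan. Robust estimation of encouragement design intervention effects transported across sites. *J. R. Stat. Soc. B* 79, 2017.

[5] J. M. Clark, K. W. Rott, J. S. Hodges and J. D. Huling. Transportability of principal causal effects. arXiv:2405.04419, 2024.

[6] A. Asiaee, S. Pal, C. Beck and J. D. Huling. Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595, 2026.

[7] J. J. Heckman and B. E. Honoré. The empirical content of the Roy model. *Econometrica* 58, 1990.

[8] R. Eldan and B. Klartag. Dimensionality and the stability of the Brunn–Minkowski inequality. arXiv:1110.6584, 2011.

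[9] J. Chen. A partial order on uncertainty and information. *J. Theoret. Probab.* 26, 2013.

[10] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[11] M. Kanter and H. Proppe. Reduction of variance for Gaussian densities via restriction to convex sets. *J. Multivariate Anal.* 7, 1977.

[12] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. arXiv:2203.00263, 2022.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[14] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys* 8, 2014.

[15] W. Bryc. *The Normal Distribution: Characterizations with Applications*. Springer, 1995.

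[16] M. Fradelizi and O. Guédon. The extreme points of subsets of s-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.* 31, 2004.

[17] L. Dümbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli* 15, 2009.

[18] T. Gaxiola, J. Melbourne, V. Pigno and E. Pollard. Anti-concentration inequalities for log-concave variables on the real line. arXiv:2505.05793, 2025.

[19] A. Abadie. Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics* 113, 2003.

[20] A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84, 1990.

[21] E. Meckes. *An Infinitesimal Version of Stein's Method of Exchangeable Pairs*. PhD thesis, Stanford University, 2006.

[22] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.
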